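\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\true}{\textsc{true}\xspace}
\newcommand{\false}{\textsc{false}\xspace}
\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\alldiffz}{\mbox{\sc AllDifferentExcept0}\xspace}
\newcommand{\calA}{{\mathcal{A}}}
\newcommand{\calF}{{\mathcal{F}}}
\newcommand{\calG}{{\mathcal{G}}}
\newcommand{\calM}{{\mathcal{M}}}
\newcommand{\dv}{\operatorname{div}}

\title{Local Consistency is a Quasi-Polynomially Optimal\\
Decomposition of \alldiff with Optional Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The domain consistency propagator of \alldiff has no polynomial size
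decomposition into conjunctive normal form when every variable may take
every value. We determine the size of the best decomposition, up to a
quasi-polynomial, for \emph{every} choice of initial domains. We assume
that variables are optional, as in \alldiffz, or else that every subset
of the variables must have a decomposition. If decompositions of size
$s$ exist, whatever their auxiliary variables, then $k$-consistency on
the binary disequalities already detects every failure for some $k$
polylogarithmic in $s$. Encoding $k$-consistency then gives a
decomposition of size quasi-polynomial in $s$. The proof has two parts.
We construct planar value graphs of maximum degree three on which
\alldiff needs monotone circuits of size $2^{n^{\Omega(1)}}$. We then
show that every value graph that defeats a high level of local
consistency contains a subdivision of a large one of them.
\end{abstract}

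\sloppy

\section{Introduction}

A global constraint can be given to a SAT solver without loss of pruning
if it has a decomposition into conjunctive normal form (CNF) on which
unit propagation does the work of the propagator. Many constraints have
small decompositions of this kind \cite{Bacchus07}, and bound and range
consistency on \alldiff can also be decomposed \cite{BKNQW09}. Bessiere,
Katsirelos, Narodytska and Walsh \cite{BKNW09} showed that CNF
decompositions are polynomially equivalent to monotone Boolean circuits.
Using Razborov's lower bound for bipartite matching \cite{Razborov85},
they concluded that R\'egin's domain consistency propagator for \alldiff
\cite{Regin94} has no polynomial size decomposition. Cavalar et al.\
\cite{CGRSS25} have since made the lower bound for matching exponential.

These bounds concern complete value graphs, in which every variable
starts with every value. But a decomposition is built when the initial
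domains are known, and these are often sparse or structured. Which
initial domains allow a small decomposition, and what should it look
like? One might expect each kind of structure to need its own carefully
designed auxiliary variables.

Our main result is that one generic construction is always within a
quasi-polynomial of the best. Fix any initial domains. Suppose that
\alldiffz has a decomposition of size $s$, or that \alldiff has one on
each subset of the variables. Then $k$-consistency on the binary
disequalities detects every failure, with $k$ polylogarithmic in $s$.
Conversely, $k$-consistency can be encoded in size $n^{O(k)}$. Hence
polynomial size decompositions are possible only where polylogarithmic
local consistency is complete. The assumption on optional variables or
subsets cannot be dropped (example~\ref{ex:perm}).

The proof also identifies the obstruction. We first prove an exponential
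lower bound for \alldiff on planar value graphs in which each domain has
at most three values and each value is in at most three domains. We know
of no published super-polynomial bound on monotone Boolean circuits for
matching in planar graphs. Valiant's bound \cite{Valiant80} is for
arithmetic circuits, and perfect matching has no planarizing gadget
\cite{GKMST11}. We then prove a structure theorem: if $k$-consistency
misses a failure, the value graph contains a suitable subdivision of
every planar value graph of maximum degree three on
$(k/\log n)^{\Omega(1)}$ vertices.

Two earlier lines of work connect local reasoning with monotone
circuits. Lifting theorems \cite{GGKS20,LMMPZ22} turn resolution width
into circuit size, but for a new function obtained by composition with a
gadget. Cavalar and Oliveira \cite{CO23} classify Boolean constraint
languages by monotone complexity. In our setting the graph is given, and
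no gadget may be added to it. The plan of proving a bound on grids and
moving it to all graphs by a structure theorem was used for Tseitin
formulas in proof complexity by Galesi et al.\ \cite{GIRS19}.

\section{Background}

\paragraph{CSP.}
The \emph{value graph} $G$ is the bipartite graph that joins each
variable to the values in its initial domain. It has $n\geq 2$ vertices,
and its edges are the \emph{literals} $X=v$. The current domains form a
set $D\subseteq E(G)$. For a set $S$ of variables, $N(S)$ is the union
of their current domains. For a set $U$ of variables, a \emph{solution}
of $(U,D)$ is a matching in $D$ that covers $U$, that is, a solution of
$\alldiff(U)$. By Hall's theorem, there is no solution iff
$|N(S)|<|S|$ for some $S\subseteq U$.

In \alldiffz on $G$, each initial domain has an additional value $0$,
which any number of variables may take. This constraint is satisfiable
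iff $(U,D)$ has a solution, where $U$ is the set of variables that have
lost the value $0$.

\paragraph{SAT and Boolean circuits.}
Each literal $e$ has a propositional variable $x_e$, which is \false
when $e$ has been pruned. A \emph{decomposition} of a constraint is a
CNF over these and any auxiliary variables, on which unit propagation
enforces domain consistency and detects failure. Its size is its length,
and we count every size as at least $n$. The \emph{checker} of a
constraint is the monotone Boolean function that maps the set of
remaining literals to 1 iff it contains a solution. A \emph{monotone
circuit} has input gates and binary $\land$-gates and $\lor$-gates.

\begin{theorem}[\cite{BKNW09}]\label{thm:bknw}
Each of the following can be converted into the others with a polynomial
increase in size: a decomposition; a CNF on which unit propagation only
sets auxiliary variables, never fails, and makes an output variable
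\false iff the checker is 0; and a monotone circuit for the checker.
\end{theorem}

\paragraph{Graphs and probability.}
Let $F$ be a value graph. A subdivision of $F$ that is a subgraph of $G$
is \emph{faithful} if the variables of $F$ are variables of $G$ and the
values of $F$ are values of $G$. Logarithms are to base 2. Besides
Menger's theorem, we use the following results.

\begin{enumerate}
\item[(T1)] If a graph has treewidth $\tau$, then for any set $Z$ of its
vertices we can delete at most $\tau+1$ vertices so that each component
contains at most half of $Z$. There is a constant $c$ such that, for
$h\geq2$, every graph of treewidth at least $h^c$ has an $h\times h$
grid minor \cite{CC16}.
\item[(T2)] Let $Z$ be a set of even size $r$. In each round, a player
splits $Z$ into two halves and an opponent returns a perfect matching
between them. The player can ensure that after $O(\log^2 r)$ rounds,
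every $R\subseteq Z$ with $|R|\leq r/2$ is left by $\Omega(|R|)$ of the
matching edges, counted with multiplicity \cite{KRV09}.
\item[(T3)] A planar graph with $q$ vertices can be drawn without
crossings, with its vertices at any prescribed distinct points and each
edge a polygonal curve with $O(q)$ bends \cite{PW01}.
\item[(T4)] (Janson's inequality \cite{JLR00}.) Let a random set include
its elements independently. Let $\mu$ be the expected number of members
of a finite family that it contains. Let $\overline\Delta$ be the
expected number of ordered pairs of intersecting, possibly equal,
members that it contains. Then it contains no member with probability at
most $\exp(-\mu^2/(2\overline\Delta))$.
\end{enumerate}

\section{Properties of local consistency}

In this section we turn local consistency into a decomposition, and give
a sufficient condition for it to detect a failure. We use the game form
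of strong $k$-consistency \cite{KV00}, applied to the binary
disequalities between the variables.

\begin{definition}[Consistency level]
A pair $(U,D)$ \emph{survives $k$-consistency} if there is a non-empty
family $\calF$ of matchings in $D$, each with at most $k$ edges and with
all its variables in $U$, such that
\begin{itemize}
\item $\calF$ is closed under taking subsets, and
\item for every $\pi\in\calF$ with $|\pi|<k$ and every $X\in U$, some
member of $\calF$ contains $\pi$ and covers $X$.
\end{itemize}
The \emph{consistency level} $\kappa(G)$ is the least $k\geq1$ such that
every pair $(U,D)$ that survives $k$-consistency has a solution.
\end{definition}

\begin{lemma}\label{lem:upper}
\alldiffz on $G$ has a decomposition of size $n^{O(\kappa(G))}$. So does
$\alldiff(U)$, for every set $U$ of variables of $G$.
\end{lemma}

\begin{proof}
Let $k=\kappa(G)$. Introduce a variable $y_\pi$ for each matching $\pi$
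in $G$ with at most $k$ edges. For each $e\in\pi$, post
$y_\pi\Rightarrow x_e$ and $y_\pi\Rightarrow y_{\pi-e}$. If $|\pi|<k$
and $\pi$ does not cover $X$, post
\[
y_\pi\;\Rightarrow\; x_{X=0}\;\lor\;\bigvee_v y_{\pi+(X=v)},
\]
where $v$ ranges over the neighbours of $X$ that $\pi$ does not cover.
Unit propagation can only set variables $y_\pi$ to \false. Let $U$ be
the set of variables that have lost $0$. If $(U,D)$ has a solution, then
$y_\pi$ is never set for a subset $\pi$ of that solution. Conversely,
suppose $y_\emptyset$ is unset at the fixpoint. Then the matchings on
$U$ with $y_\pi$ unset show that $(U,D)$ survives $k$-consistency, so it
has a solution. Now apply theorem~\ref{thm:bknw} with output
$y_\emptyset$. For $\alldiff(U)$, omit the literals $x_{X=0}$ and the
variables outside $U$.
\end{proof}

\begin{definition}[Hall chain]
A \emph{Hall chain} of $(U,D)$ is a sequence $X_1,\ldots,X_j$ of
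distinct variables of $U$ whose prefixes $S_i=\{X_1,\ldots,X_i\}$
satisfy $|N(S_i)|\geq i$ for $i<j$ and $|N(S_j)|=j-1$. Its
\emph{surplus} is $\max_{0\leq i\leq j}(|N(S_i)|-i)$.
\end{definition}

\begin{lemma}\label{lem:chain}
If $(U,D)$ has a Hall chain of surplus $w$, then it does not survive
$k$-consistency for any $k\geq w+2$.
\end{lemma}

\begin{proof}
Suppose it survives with family $\calF$. For $i=j,\ldots,0$ we find
$\pi_i\in\calF$ with exactly $|N(S_i)|-i+1$ edges, whose variables are
outside $S_i$ and whose values are in $N(S_i)$. Let $\pi_j=\emptyset$.
Since $|\pi_i|\leq w+1$, we can extend $\pi_i$ by an edge at $X_i$. All
values of the result are in $N(S_i)$, so at most
$|N(S_i)|-|N(S_{i-1})|$ of them are outside $N(S_{i-1})$. This leaves at
least $|N(S_{i-1})|-(i-1)+1$ edges from which to choose $\pi_{i-1}$.
Finally, $\pi_0$ has an edge whose value is in $N(\emptyset)$, a
contradiction.
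\end{proof}

\begin{example}
Let each initial domain be an interval of at most $d$ values. The
current domains may have holes. Take a minimal set $S$ with
$|N(S)|<|S|$ and sort it by the left ends of the intervals. For
$0<i<|S|$, the sets $N(S_i)$ and $N(S\setminus S_i)$ share at most $d$
values, and $|N(S\setminus S_i)|\geq|S|-i$. The surplus is therefore at
most $d-1$, and $\kappa(G)\leq d+1$.
\end{example}

\section{Optimality of local consistency}

We now state the main result, a converse to lemma~\ref{lem:upper}.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that the following holds for every value
graph $G$. Suppose that \alldiffz on $G$ has a decomposition of size at
most $s$, or that $\alldiff(U)$ has one for every set $U$ of variables
of $G$. Then
\[
\kappa(G)\;\leq\; c\,(\log s)^c\log n .
\]
Hence the decompositions of lemma~\ref{lem:upper} have size
quasi-polynomial in $s$.
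\end{theorem}

It follows from two theorems, which are proved in the next two sections.

\begin{theorem}\label{thm:planar}
For every sufficiently large $m$ there is a planar value graph $F_m$ of
maximum degree three, with $O(m^{44})$ vertices, such that every
monotone circuit for the checker of \alldiff on all variables of $F_m$
has more than $2^m$ gates.
\end{theorem}

\begin{theorem}\label{thm:structure}
There is a constant $c$ such that, if $q\geq2$ and
$\kappa(G)\geq q^c\log n$, then $G$ contains a faithful subdivision of
every planar value graph with at most $q$ vertices and maximum degree at
most three.
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:main}]
By theorem~\ref{thm:bknw}, the checker of $\alldiff(U)$ has a monotone
circuit with $s^{O(1)}$ gates for every $U$. In the case of \alldiffz we
obtain it by fixing the inputs $X=0$. Choose $m=O(\log s)$ so that
theorem~\ref{thm:planar} applies and all these circuits have at most
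$2^m$ gates.

Suppose $G$ contains a faithful subdivision of $F_m$, and let $U$ be the
set of its variables. An edge $Xv$ of $F_m$ has become a path
$X,v_1,X_1,\ldots,v_j,X_j,v$ with $j\geq0$. Use the first edge of this
path as the input for $Xv$, fix its other edges to 1, and fix all edges
outside the subdivision to 0. If $X$ uses the first edge, then the
variables on the path are forced in turn and $v$ is taken. Otherwise
each $X_i$ can take $v_i$, leaving $v$ free. So the circuit for $U$ now
computes the checker of $F_m$, contradicting theorem~\ref{thm:planar}.
Thus $G$ contains no such subdivision, and theorem~\ref{thm:structure}
with $q=O(m^{44})$ bounds $\kappa(G)$. The last claim holds because
$n\leq s$.
\end{proof}

\section{A hard planar value graph}

In this section we prove theorem~\ref{thm:planar}. Pigeonhole arguments
on a grid are hard for resolution \cite{DR01,Alekhnovich04}, but a
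circuit can detect any one fixed Hall violation by counting. We
therefore overlay many possible grids in the plane, and place the
violation on a random one. The analysis follows Razborov's approximation
method \cite{Razborov85}. It uses a closure of the kind found in
\cite{CKR20,GGKS20}, a sunflower argument through Janson's inequality
\cite{Rossman14,LMMPZ22}, and a canonical decision tree as in the
switching lemma \cite{Hastad86}. Throughout, $m$ is large and
\[
N=m^9,\qquad M=m^{12},\qquad \ell=\lfloor m/4000\rfloor,\qquad
\varepsilon=e^{-m^2}.
\]

\paragraph{The graph.}
Take the $m\times m$ grid with unit spacing, and call its vertices
\emph{sites}. Around each site draw $N$ circles with distinct radii in
$[0.6,0.7]$. Two circles cross twice if their sites are adjacent, and
are disjoint otherwise. No point lies on three circles. Let $\Gamma$ be
the plane graph whose vertices are the crossings and the midpoints of
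the arcs between consecutive crossings. Direct each edge clockwise along
its circle.

Each edge of $\Gamma$ has exactly one end at a crossing. The
\emph{footprint} of a circle is the set of all edges at the crossings on
it. It has at most $32N$ edges, and contains every edge with an end on
the circle. The footprints of two circles share eight edges if their
sites are adjacent, and are disjoint otherwise.

We first describe a constraint with capacities. Each vertex $v$ of
$\Gamma$ is a value that may be taken $4M$ times. Each edge has $M$
\emph{edge variables}, whose domain is its two ends. Each vertex $v$ has
$4M$ \emph{slack variables}, whose domain is $v$ and a private value.
This value graph is planar.

Next we remove the capacities. Let $Y_1,\ldots,Y_d$ be the variables
adjacent to $v$, in cyclic order, so $d\leq8M$. Replace $v$ by values
$v_{i,r}$ for $1\leq i\leq d+1$ and $1\leq r\leq4M$, and give $Y_i$ the
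value $v_{i,1}$. For each $i\leq d$ and each $r$, add a variable
$Z_{i,r}$ with domain $\{v_{i,r},v_{i+1,r},v_{i,r+1}\}$, omitting the
last value if $r=4M$. This is a piece of the hexagonal lattice with
$v_{1,1},\ldots,v_{d,1}$ in order on its outer face.

The gadget has $4M$ more values than variables, so it accepts at most
$4M$ of the $Y_i$. It also accepts any $Y_{i_1},\ldots,Y_{i_t}$ with
$i_1<\cdots<i_t$ and $t\leq4M$. Indeed, the sequences
\[
v_{i_j,1},\ \ldots,\ v_{i_j,t+1-j},\ v_{i_j+1,t+1-j},\ \ldots,\
v_{d+1,t+1-j}\qquad(1\leq j\leq t)
\]
are disjoint. If $v_{i,r}$ is in one of them, let $Z_{i,r}$ take the
next value in it, and otherwise let $Z_{i,r}=v_{i,r}$.

The result is $F_m$. It is planar, has maximum degree three, and has
$O(m^2N^2M^2)=O(m^{44})$ vertices. We continue to say that $Y_i$ takes
$v$ when it takes $v_{i,1}$.

\paragraph{Solutions.}
A \emph{labelling} $a$ gives each edge $e$ of $\Gamma$ a number
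$a_e\in\{0,\ldots,M-1\}$. Write $\dv a(v)$ for the sum on the edges
leaving $v$ minus the sum on the edges entering $v$. Let the first $a_e$
variables of $e$ take its head, and the others its tail. Then $v$ is
taken by
\[
\lambda_a(v)=M\cdot\mathrm{outdegree}(v)-\dv a(v)\;\leq\;4M
\]
edge variables. Let the first $4M-\lambda_a(v)$ slack variables of $v$
take $v$, and the others their private values. Completing the gadgets
gives a solution $\sigma(a)$. The checker is 1 on the input that
consists of the literals of $\sigma(a)$.

\paragraph{Failures.}
A \emph{view} on a set $J$ of sites chooses one circle at each site of
$J$, and a label for each edge in the footprints of the chosen circles.
The number of these edges depends only on $J$. A labelling \emph{agrees}
with a view if it has the same labels on these edges.

Fix a site $u_0$, and on each circle fix a midpoint as its \emph{base}.
Let $\beta$ be a view on all sites, with labels $b_e$. It is \emph{tame}
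if $4\leq b_e\leq M-5$ for all its edges. Let $R$ be the set of vertices
on its circles, and let $o$ be the base of its circle at $u_0$. For tame
$\beta$, define domains $D(\beta)$ by two rules.
\begin{itemize}
\item If $e$ has exactly one end in $R$, fix its first $b_e$ variables
to its head and the others to its tail.
\item If $v\in R$, fix its first $4M-\lambda_b(v)+[v=o]$ slack variables
to $v$ and the others to their private values.
\end{itemize}
Nothing else is pruned. Exactly $\sum_{v\in R}\lambda_b(v)$ edge
variables are confined to $R$. With the slack variables the total is
$4M|R|+1$, so the checker is 0 on $D(\beta)$.

\paragraph{Moving the excess.}
A small part of $D(\beta)$ looks satisfiable, because the one unit of
excess can be sent elsewhere along the circles. We first describe this
on the grid, whose edges we direct arbitrarily. A \emph{flow on} a set
$I$ of sites is a map $\zeta$ from the grid edges incident with $I$ to
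$\{-1,0,1\}$. Let $T(I,\zeta)$ be the set of sites $t\notin I$ for which
$\zeta$ extends to a flow on all sites with divergence $[u=u_0]-[u=t]$
at each site $u$. Call $\zeta$ \emph{legal} if $|T(I,\zeta)|>m^2/2$. The
empty flow is legal, and restrictions of legal flows are legal.

\begin{lemma}\label{lem:legal}
If $I'\subseteq I$ and $|I|\leq m/100$, then every legal flow on $I'$
extends to a legal flow on $I$.
\end{lemma}

\begin{proof}
We may assume that $I$ has one more site than $I'$. There are at most
$3^4$ extensions, so one of them, $\zeta$, has
$|T(I,\zeta)|\geq(m^2/2-1)/81>m^2/200$. Write $T=T(I,\zeta)$. Take
$t\in T$ and a flow on all sites that witnesses this. By the usual
augmenting path argument, $T$ is exactly the set of sites to which one
more unit can be sent from $t$ along a path that avoids $I$.

Hence every edge from $T$ to a site outside $T\cup I$ carries one unit
out of $T$. The net flow out of $T$ is at most 0, and at most $4|I|$
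edges join $T$ to $I$. So at most $8|I|<m$ edges have exactly one end in
$T$, and at most $8|I|$ rows and columns in total meet both $T$ and its
complement. The other rows and columns cross each other, so they all lie
in the same one of these two sets. The other set therefore has at most
$(4|I|)^2\leq m^2/625$ sites. That set is not $T$, so $|T|>m^2/2$.
\end{proof}

Given one circle at each site, we lift a flow $\zeta$ to $\Gamma$. For a
grid edge $uu'$, start at the base of the circle at $u$, go clockwise to
its first crossing with the circle at $u'$, and go clockwise along that
circle to its base. Send $\zeta(uu')$ units along this route, and let
$z$ be the sum over all grid edges. Then $|z_e|\leq4$, and $z$ is zero
off the chosen circles. Its divergence is $\dv\zeta(u)$ at the base of
the circle at $u$, and zero elsewhere.

Let $J^+$ be the set of sites within grid distance two of $J$, so
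$|J^+|\leq13|J|$. On the footprints at $J$, the lift $z$ depends only on
the circles at $J^+$ and the flow on $J^+$. A \emph{position}
$P=(J,\zeta)$ consists of a set $J$ of sites and a flow $\zeta$ on
$J^+$. It has \emph{size} $|J|$, and is legal if $\zeta$ is. A position
\emph{extends} another if it contains its sites and extends its flow.
Since $39\ell\leq m/100$, lemma~\ref{lem:legal} lets us extend a legal
position legally to any further sites, up to size $3\ell$.

Let $\beta[P]$ be the view on $J$ with the circles of $\beta$ and the
labels $(b+z)\bmod M$. Three properties follow from the definition.
\begin{enumerate}
\item[(V1)] If $P'$ extends $P$, then $\beta[P']$ extends $\beta[P]$.
\item[(V2)] If $P$ is fixed and $\beta$ is uniformly random, then
$\beta[P]$ is a uniformly random view on $J$. This is because, for each
choice of circles, the labels are only shifted.
\item[(V3)] If $P=(J,\zeta)$ and $P'=(J',\zeta')$ are fixed and
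$J^+\subseteq J'$, then $\beta[P']$ determines $\beta[P]$, even when the
two flows disagree. This is because both shifts on the footprints at $J$
can be computed from the circles at $J^+$.
\end{enumerate}

\paragraph{Views that kill a gate.}
Suppose that a monotone circuit with at most $2^m$ gates, including
input gates, computes the checker. Write $\gamma(a)$ for the value of
gate $\gamma$ on $\sigma(a)$. Probabilities over $a$ refer to a uniformly
random labelling.

Start with the set $\calA$ of all labellings, and repeat the following
step as long as possible. Find a gate $\gamma$ and a view $\alpha$ on at
most $3\ell$ sites such that
\begin{equation}\label{eq:small}
\Pr[\,a\in\calA\text{ and }\gamma(a)=1\mid a\text{ agrees with }\alpha\,]
\leq\varepsilon,
\end{equation}
and the probability is not zero. Remove from $\calA$ all $a$ that agree
with $\alpha$ and have $\gamma(a)=1$.

Each pair $(\gamma,\alpha)$ is used at most once. The probabilities of
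agreeing with the views on a fixed set of circles sum to 1. So we remove
at most a fraction $2^m\varepsilon(m^2N+1)^{3\ell}<1$ of the labellings,
and the final set $\calA$ is not empty.

Say that a view \emph{kills} $\gamma$ if $\gamma(a)=0$ for all
$a\in\calA$ that agree with it. Its extensions then kill $\gamma$ too. A
view on at most $3\ell$ sites that satisfies \eqref{eq:small} kills
$\gamma$. The empty view does not kill the output gate.

Let $I$ and $J$ be disjoint, with $J\neq\emptyset$ and
$|I\cup J|\leq3\ell$. A view on $I\cup J$ is \emph{critical over $I$}
for $\gamma$ if it kills $\gamma$, but its restriction to $I\cup J'$
does not for any $J'\subsetneq J$.

\begin{lemma}\label{lem:sparse}
Among the extensions to $I\cup J$ of any view on $I$, at most a fraction
$m^{-3|J|}$ are critical over $I$ for $\gamma$.
\end{lemma}

\begin{proof}
The grid is bipartite, so $J$ has a subset $J_1$ of pairwise
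non-adjacent sites with $|J_1|\geq|J|/2$. Fix the view on
$I\cup(J\setminus J_1)$ and put $K=m^6$. It suffices to show that at
most a fraction $K^{-|J_1|}$ of its extensions are critical. Suppose
not.

Each circle at a site $u\in J_1$ has a set of footprint edges that are
not yet labelled. These sets are pairwise disjoint, and each can be
labelled in a number of ways $Q_u$ that depends only on $u$. So an
extension makes, independently for each $u\in J_1$, one of $NQ_u$
\emph{choices} of a circle and its labels.

Fix choices on a subset $J_2\subseteq J_1$ so as to maximize
$\rho K^{-|J_2|}$, where $\rho$ is the fraction of critical views among
the extensions with these choices. Comparing with $J_2=\emptyset$ shows
that $\rho>0$ and that $J_3=J_1\setminus J_2$ is not empty. Let $\alpha$
be the view fixed so far. Let $\calM$ be the set of its critical
extensions, each regarded as a set of choices on $J_3$. By maximality,
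any given choices on $J_4\subseteq J_3$ occur in at most
$|\calM|\prod_{u\in J_4}K/(NQ_u)$ members of $\calM$.

A random $a$ that agrees with $\alpha$ selects, independently for each
circle at each $u\in J_3$, exactly one of its $Q_u$ choices. Suppose
instead that each of these choices is selected independently with
probability $1/Q_u$. This cannot increase the probability that some
member of $\calM$ is wholly selected. To see this, change one circle at
a time and condition on the others. A member uses at most one choice of
this circle. So either success is already certain, or it needs one of
$h$ particular choices, and $h/Q_u\geq1-(1-1/Q_u)^h$.

We apply (T4) to the independent selection. Here
$\mu=|\calM|\prod_{u\in J_3}Q_u^{-1}$. Grouping pairs of members by the
set $J_4$ on which they coincide gives
\[
\frac{\overline\Delta}{\mu^2}\;\leq
\sum_{\emptyset\neq J_4\subseteq J_3}(K/N)^{|J_4|}
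\;\leq\;(1+m^{-3})^{3\ell}-1\;\leq\;\frac{1}{2m^2}.
\]
So, given that $a$ agrees with $\alpha$, it agrees with no member of
$\calM$ with probability at most $\varepsilon$. All members kill
$\gamma$, so $\alpha$ satisfies \eqref{eq:small} and kills $\gamma$. But
then the members of $\calM$ are not critical.
\end{proof}

A \emph{run} is a sequence of positions $P_0,P'_1,P_1,\ldots,P_{j-1},P'_j$
of the following form, with $j\geq1$. Write $I_i$ for the set of sites
of $P_i$, with $I_0=\emptyset$. For each $i$ there is a non-empty set
$J_i$, disjoint from $I_{i-1}$, such that
\begin{itemize}
\item $P'_i$ extends $P_{i-1}$ to $I_{i-1}\cup J_i$ and has size at most
$3\ell$, and
\item if $i<j$, then $P_i$ extends $P_{i-1}$ to
$I_i=I_{i-1}\cup J_i^+$.
\end{itemize}
Note that $P_i$ need not extend $P'_i$. The \emph{weight} of the run is
$\sum_i|J_i|$. We say that $\beta$ \emph{follows} the run for $\gamma$
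if each $\beta[P'_i]$ is critical over $I_{i-1}$ for $\gamma$.

\begin{lemma}\label{lem:runs}
Some tame $\beta$ follows no run for the output gate, and no run of
weight at least $\ell/13$ for any gate.
\end{lemma}

\begin{proof}
Take $\beta$ uniformly at random, and fix a gate and a run of weight
$t$. By (V1) and (V3), $\beta[P_{i-1}]$ determines
$\beta[P'_1],\ldots,\beta[P'_{i-1}]$. By (V1), (V2) and
lemma~\ref{lem:sparse}, given $\beta[P_{i-1}]$, the view $\beta[P'_i]$
is critical with probability at most $m^{-3|J_i|}$. So $\beta$ follows
the run with probability at most $m^{-3t}$.

There are at most $(2m^2)^t$ sequences $J_1,\ldots,J_j$ of weight $t$.
Given the sequence, a run is specified by $O(t)$ flow values. So for
some constant $C$, the probability that $\beta$ follows a run of weight
$t$ for the gate is at most $(C/m)^t$. Also, $\beta$ fails to be tame
with probability at most $32m^2N\cdot8/M=256/m$. The probability that
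$\beta$ is unsuitable is thus at most
\[
\frac{256}{m}+\sum_{t\geq1}(C/m)^t+2^m\sum_{t\geq\ell/13}(C/m)^t,
\]
which tends to 0.
\end{proof}

Fix such a $\beta$. Say that a position $P$ kills $\gamma$ if $\beta[P]$
does.

\begin{lemma}\label{lem:induction}
If a gate $\gamma$ is 0 on $D(\beta)$, then every legal position of size
at most $2\ell$ has a legal extension, by at most $\ell$ sites, that
kills $\gamma$.
\end{lemma}

\begin{proof}
We use induction on the circuit. We first prove a weaker statement:
\begin{itemize}
\item[$(*)$] every legal position of size at most $\ell$ has a legal
extension of size at most $3\ell$ that kills $\gamma$.
\end{itemize}
If $\gamma$ is an $\land$-gate, one of its inputs is 0 on $D(\beta)$,
and we extend the position to kill that input. If it is an $\lor$-gate,
both inputs are 0, and we kill one and then the other.

If $\gamma$ is an input gate, it is a literal pruned in $D(\beta)$. Its
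variable is a slack variable of some $v\in R$, or belongs to an edge $e$
whose only end in $R$ is some $v$. Extend the position legally to a site
whose circle in $\beta$ contains $v$, and let $a$ agree with the
resulting view. As $\beta$ is tame, $a=b+z$ on all edges at $v$, without
reduction modulo $M$. In the case of an edge, $e$ is off the chosen
circles, so $a_e=b_e$. By legality, $\dv z(v)=[v=o]$, so
$\lambda_a(v)=\lambda_b(v)-[v=o]$. In both cases $\sigma(a)$ gives the
variable the value to which $D(\beta)$ fixes it. Hence $\gamma(a)=0$,
and $(*)$ is proved.

Now let $P$ be a legal position on $J$ with $|J|\leq2\ell$. We build a
run that $\beta$ follows. Alongside it we keep a legal extension of $P$
to $J\cup I_i$ whose restriction to $I_i$ is $P_i$, with $|I_i|<\ell$.
Suppose $P_{i-1}$ does not kill $\gamma$. Apply $(*)$ to it, and
restrict the result to a minimal set $J_i$ of new sites for which it
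still kills $\gamma$. This gives $P'_i$, and $\beta[P'_i]$ is critical
over $I_{i-1}$. By the choice of $\beta$, the weight so far is less than
$\ell/13$. So $I_i=I_{i-1}\cup J_i^+$ has fewer than $\ell$ sites.
Extend the legal position that we keep to $J\cup I_i$, and let $P_i$ be
its restriction to $I_i$.

The weight grows at each step, so some $P_i$ kills $\gamma$. The
extension of $P$ to $J\cup I_i$ then kills $\gamma$ as well.
\end{proof}

Theorem~\ref{thm:planar} now follows. The output gate is 0 on
$D(\beta)$, so by lemma~\ref{lem:induction} some position of size at
most $\ell$ kills it. The empty position does not. A minimal restriction
that kills it therefore gives a run that $\beta$ follows for the output
gate, contrary to lemma~\ref{lem:runs}.

\section{Finding planar value graphs}

In this section we prove theorem~\ref{thm:structure}. Large treewidth
alone is not enough, as the next example shows.

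\begin{example}\label{ex:onesided}
Take a large complete graph, regard its vertices as variables, and
subdivide each edge by a value. This value graph has large treewidth.
But no value has degree three, so it contains no faithful subdivision of
a graph that has such a value.
\end{example}

We need branch vertices on both sides. They will come from a subgraph in
which every edge lies in a perfect matching. The next lemma finds such a
subgraph. It combines Reed's construction of well-linked sets
\cite{Reed99} with the use of (T2) to obtain Eulerian subgraphs of small
degree, as in \cite{CEP18}.

\begin{lemma}\label{lem:sparsify}
If $\kappa(G)/\log n$ is sufficiently large, there are a number
$r=\Omega(\kappa(G)/\log n)$ and a subgraph $H$ of $G$, of maximum
degree $O(\log^2r)$ and treewidth $\Omega(r/\log^2r)$, such that every
edge of $H$ lies in a perfect matching of $H$.
\end{lemma}

\begin{proof}
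Take a pair $(U,D)$ with no solution that survives
$(\kappa(G)-1)$-consistency. Take a minimal $S\subseteq U$ with
$|N(S)|<|S|$, and any $X_0\in S$. By Hall's theorem there is a matching
$\pi$ in $D$ from $S-X_0$ onto $N(S)$. Form a digraph on $S-X_0$ with an
arc $X\to Y$ when $X\neq Y$ and $\pi(Y)$ is in the current domain of
$X$. For $A\subseteq S-X_0$, the number $|N(A)|-|A|$ equals the number
of out-neighbours of $A$ outside $A$.

A \emph{separator} of a non-empty node set $K$ is a set $Z\subseteq K$
such that each strong component of the digraph induced by $K\setminus Z$
has at most $|K|/2$ nodes. Let $r$ be least such that every $K$ has a
separator of size at most $r$.

Order each $K$ recursively as follows. Take such a separator $Z$. List
the strong components of $K\setminus Z$ so that arcs between them point
to earlier components, order each of them recursively, and put $Z$ last.
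An out-neighbour of a prefix in the rest of $K$ lies in $Z$ or in the
component in which the prefix ends. By induction there are at most
$r(1+\log|K|)$ of them. So the order of $S-X_0$, followed by $X_0$, is a
Hall chain of surplus at most $r(1+\log n)$. By lemma~\ref{lem:chain},
$\kappa(G)\leq r(1+\log n)+2$.

Take a set $K$ whose smallest separator $Z$ has size $r$. We claim that
for any disjoint $A,B\subseteq Z$ of equal size there are $|A|$ disjoint
directed paths from $A$ to $B$ within $K$. Otherwise some $Y\subseteq K$
with $|Y|<|A|$ meets all such paths. Then $(Z\setminus A)\cup Y$ is too
small to be a separator, so some strongly connected set of more than
$|K|/2$ nodes of $K$ avoids it. This set meets $Z$, so it meets $A$.
Similarly, some strongly connected set of more than $|K|/2$ nodes avoids
$Y$ and meets $B$. The two sets intersect, giving a path from $A$ to $B$
that avoids $Y$. This proves the claim.

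Drop one node of $Z$ if $r$ is odd, and play the game (T2) on $Z$ for
$t=O(\log^2r)$ rounds. Answer a split $(A,B)$ by the ends of disjoint
paths from $A$ to $B$, and also record disjoint paths from $B$ to $A$.
The two sets of paths together enter each node as often as they leave
it. So each of their arcs lies on a directed cycle formed by their arcs.

Let $H$ have an edge $X\pi(X)$ for each node $X$ on the paths of any
round, and an edge $X\pi(Y)$ for each arc $X\to Y$ on them. Its maximum
degree is at most $2t+1$. The edges $X\pi(X)$ form a perfect matching of
$H$. Switching it along a directed cycle gives a perfect matching that
contains any other given edge.

Let $H$ have treewidth $\tau$, and let $Y$ be the set deleted in (T1).
Partition $Z$ by the components of $H-Y$, with the nodes of $Z\cap Y$ as
singletons. Each part has at most $|Z|/2$ nodes, so some union $R$ of
parts has between $|Z|/4$ and $|Z|/2$ nodes. By (T2), $\Omega(r)$
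matching edges leave $R$. Each gives a path in $H$ that meets $Y$, and
these paths are disjoint within each round. Hence
$(\tau+1)t=\Omega(r)$.
\end{proof}

An \emph{elementary wall} has vertices $(i,j)$, where the \emph{row} $i$
and the \emph{column} $j$ range over intervals starting at 1 and the
number of columns is even. It has all edges $(i,j)(i,j+1)$, and the
edges $(i,j)(i+1,j)$ with $i+j$ even. Its 6-cycles are \emph{bricks}.
Columns $2j-1$ and $2j$ form a path from top to bottom, which we call a
\emph{track}. A \emph{wall} is a subdivision of an elementary wall. The
original vertices are its \emph{nails}, and the subdivided edges are its
\emph{segments}. Two segments share at most one vertex. Walls have
maximum degree three, so by (T1) a polynomial bound on treewidth
guarantees a wall of given dimensions as a subgraph.

Let $W$ be a wall in $H$. A \emph{bridge} is an edge outside $W$ with
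both ends in $W$, or a component of $H-V(W)$ together with its edges to
$W$. Its vertices in $W$ are its \emph{attachments}. It is \emph{stable}
if no segment contains all its attachments. An \emph{anchor} is a nail
or an attachment of a stable bridge. The first half of the next proof is
a rerouting argument usually credited to Tutte.

\begin{lemma}\label{lem:anchors}
Let every edge of a value graph $H$ lie in a perfect matching. If $H$
contains a wall, then it contains a wall of the same dimensions in which
every union of two adjacent bricks has an anchor that is a value and an
anchor that is a variable.
\end{lemma}

\begin{proof}
Choose the wall $W$ to maximize the number of vertices outside $W$ that
lie in stable bridges. We claim that no unstable bridge has attachments
$x,y$ on a segment $P$ with an anchor $a$ strictly between them.

Suppose one does. Replace the part of $P$ between $x$ and $y$ by a path
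through that bridge. The anchor $a$ was attached to a stable bridge,
which had an attachment outside $P$. So the bypassed vertices now lie in
a bridge attached at $x$, at $y$ and at a vertex outside the new
segment. This bridge is stable. Every formerly stable bridge either has
become part of it or is unchanged and still stable. As $a$ is now
counted too, this contradicts the choice of $W$.

Consider the part of a segment strictly between two consecutive anchors.
Every bridge attached to it is unstable, and by the claim has all its
attachments in this part or at these two anchors. So the two anchors
separate the part from the rest of $W$.

Let $A$ be the set of anchors on two adjacent bricks, and suppose they
are all variables. They cut the union of the bricks into $|A|+1$ paths.
Each path has an inner vertex, since $H$ is bipartite. Their interiors
lie in $|A|+1$ different components of $H-A$. Each of these components
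has an edge to $A$, which lies in a perfect matching. All its neighbours
are variables, so it has more values than variables. A perfect matching
must then match a value from each of the $|A|+1$ components into $A$,
which is impossible. The case that all anchors are values is symmetric.
\end{proof}

\begin{lemma}\label{lem:embed}
There is a constant $c$ with the following property for all
$q,\Delta\geq2$. Let $H$ be a value graph of maximum degree at most
$\Delta$ and treewidth at least $(\Delta q)^c$, in which every edge lies
in a perfect matching. Then $H$ contains a faithful subdivision of every
planar value graph $F$ with at most $q$ vertices and maximum degree at
most three.
\end{lemma}

\begin{proof}
Let $L=Cq^2$ and $h=C\Delta q^2$, for a large integer constant $C$. Take
a wall $W$ as in lemma~\ref{lem:anchors}, with $8L$ rows and
$100L(h+1)$ columns. Give each vertex inside a segment the column of one
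of its ends. The statement is symmetric in variables and values, so we
may assume that at least half of the nails $(4L,100Li)$, $1\leq i\leq h$,
are variables. For each $i$, take two adjacent bricks containing that
nail, and on them an anchor $v_i$ that is a value.

\emph{Choosing the branch vertices.}
We select $q$ of the $v_i$. Each selected value that is not a nail will
have a \emph{jump}: a path from it to a vertex of $W$ outside its
segment. The jumps will be disjoint. If $q$ of the $v_i$ are nails, we
select those. Otherwise we discard the $v_i$ that are nails. Each
remaining $v_i$ has a path $Q_i$ through a stable bridge to a vertex of
$W$ outside its segment.

Cover $W$ by the following connected subgraphs. The two \emph{margins}
consist of the first and the last $2L$ rows. The \emph{strips} consist
of rows $2L,\ldots,6L+1$ and columns $jL+1,\ldots,jL+2L$, for
$j=0,1,\ldots$. There are two cases.

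Suppose first that at least $\Delta q+2$ of the $Q_i$ use the same
bridge, or end in the same margin, or end in the same strip. In the case
of a strip, discard the at most one $v_i$ within $20L$ columns of it.
The remaining $v_i$ of this group are leaves of a tree formed from their
paths and the interior of the bridge, or the margin, or the strip. Root
the tree at another vertex. A deepest vertex with at least two of these
leaves below it has at most $\Delta$ of them below it. Join two by a
path, delete the subtree, and repeat. This gives $q$ disjoint paths,
each joining two of the $v_i$. Select one end of each path, and let the
path be its jump. If a margin was used, delete both margins from $W$. If
a strip was used, we shall keep away from it.

Otherwise, discard the $O(\Delta q)$ paths $Q_i$ that end in a margin or
within $20L$ columns of the left or right side of $W$. Greedily choose
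$q$ of the others as jumps, so that they use different bridges and the
ends of different jumps are at least $20L$ columns apart. Each choice
rules out $O(\Delta q)$ paths, so this is possible.

In every case, we then select $q$ of the nails $(4L,100Li)$ that are
variables. We take them at least $20L$ columns away from the selected
values, from the ends of the jumps, and from the strip if one was used.

Place the variables and values of $F$ at distinct selected variables and
values. Call a jump \emph{short} if its ends are at most $5L$ columns
apart, and \emph{long} otherwise. If a vertex of degree three is placed
at a value with a long jump, detach one of its edges from it. Let that
edge end instead at a new leaf, placed at the far end of the jump. The
resulting graph $F'$ is planar and has at most $2q$ vertices. It remains
to route $F'$ in $W$ and the short jumps, avoiding the margin or strip
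that was used. Adding the long jumps then gives the subdivision of $F$.

\emph{Leaving the branch vertices.}
Call the first and the last $L$ rows of $W$ the upper and the lower
\emph{band}. The \emph{window} of a vertex of $F'$ is the part of $W$
between the bands and within $L$ columns of its place, or within $6L$
columns if its place has a short jump. Its \emph{ports} are the nails at
which its tracks enter the upper band. Different windows are separated
by at least $L$ whole tracks.

A nail that is at least ten rows and columns inside a window has three
paths through the window to ports, disjoint except at the nail: follow
its three segments to three different tracks and go up. A selected value
that is not a nail has two paths to such nails, along its own segment.
If its jump is short, it has a third. This follows the jump and then, if
necessary, the segment that it reaches, to an end that is not on the
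first segment. The three paths share only their start. So no two other
vertices separate the value from the ports, and Menger's theorem gives
three paths from it to distinct ports, disjoint except at the start. In
the same way a value with a long jump has two such paths, and the far
end of a long jump has one. Thus every vertex of $F'$ is joined to as
many ports of its window as it has edges.

\emph{Routing the edges.}
By (T3), draw $F'$ with its vertices on a horizontal line, in the order
of their windows. Perturb the bends so that none is on the line. Redraw
the edges in a small disc around each vertex so that they all leave it
upwards, which adds a bounded number of crossings with the line at each
vertex. The edges now cross the line $O(q^2)$ times, so at most $L$
times.

Regard the edge ends at each vertex as consecutive points on the line,
and give them the tracks of the ports to which that vertex is joined.
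Give each crossing with the line a track of its own, keeping the order
from left to right. For this, use the $L$ tracks just after the
preceding window, or just before the first window. These tracks avoid
the strip, if one was used. Route each crossing along its track from one
band to the other.

Above the line, the drawing consists of non-crossing arcs between these
points. Let the \emph{height} of an arc be one more than the greatest
height of an arc nested inside it, or 1 if there is none. For large $C$,
all heights are at most $L$. Route an arc of height $i$ up its two
tracks and along the $i$th row of the upper band, counted from below.
The tracks in use between its ends belong to arcs of smaller height, so
these routes are disjoint. Route the arcs below the line in the lower
band in the same way. This completes the subdivision of $F'$.
\end{proof}

Theorem~\ref{thm:structure} follows from lemmas~\ref{lem:sparsify}
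and~\ref{lem:embed}. If $\kappa(G)\geq q^c\log n$, then
$r=\Omega(q^c)$. For a large enough constant $c$, the treewidth
$\Omega(r/\log^2r)$ exceeds the bound $(q\log r)^{O(1)}$ that
lemma~\ref{lem:embed} requires.

\section{Decomposable and non decomposable families}

We first obtain a dichotomy for the ordinary \alldiff constraint. Call a
family $\calG$ of value graphs \emph{closed} if $F\in\calG$ whenever a
member of $\calG$ contains a faithful subdivision of $F$. For instance,
the value graphs in any minor-closed class form a closed family.

\begin{corollary}\label{cor:dichotomy}
Let $\calG$ be a closed family. If it contains all planar value graphs
of maximum degree at most three, then \alldiff needs decompositions of
size $2^{\Omega(n^{1/44})}$ on infinitely many of its members.
Otherwise, every member has $\kappa(G)=O(\log n)$ and a decomposition of
size $n^{O(\log n)}$.
\end{corollary}

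\begin{proof}
In the first case, apply theorems~\ref{thm:bknw} and~\ref{thm:planar}.
In the second, apply theorem~\ref{thm:structure} to a fixed missing
graph, and then lemma~\ref{lem:upper}.
\end{proof}

For regular value graphs of bounded degree, treewidth gives the answer.
In particular, \alldiffz needs size $2^{n^{\Omega(1)}}$ on every family
of regular bipartite expanders of constant degree.

\begin{corollary}\label{cor:tw}
Fix $\Delta$. Let $G$ have maximum degree at most $\Delta$ and treewidth
$\tau$. Suppose every edge of $G$ lies in a perfect matching, as holds
when $G$ is regular. Then the smallest decomposition of \alldiffz on $G$
has size at least $2^{\tau^{\Omega(1)}}$ and at most
$2^{O(\tau)}n^{O(1)}$.
\end{corollary}

\begin{proof}
For large $\tau$, lemma~\ref{lem:embed} gives a faithful subdivision of
$F_m$ with $m=\tau^{\Omega(1)}$. The lower bound follows as in the proof
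of theorem~\ref{thm:main}. For the upper bound, use the standard dynamic
program on a tree decomposition. It has a gate for each bag and each
subset of that bag. The gate says that the edges processed so far
contain a matching that covers exactly this subset of the bag, and
covers every forgotten variable that has lost $0$. The recurrences use
only $\land$ and $\lor$, so theorem~\ref{thm:bknw} applies.
\end{proof}

Finally, theorem~\ref{thm:main} fails if we only ask for a decomposition
of \alldiff on the set of all variables.

\begin{example}\label{ex:perm}
Let $G$ be a square grid of even side, and fix a perfect matching
$\pi_0$. Direct all edges from variables to values. Then $D$ contains a
perfect matching iff there is an integer circulation $f$ with
\[
-[e\in\pi_0]\;\leq\; f_e\;\leq\;[e\in D]-[e\in\pi_0].
\]
As in Miller and Naor \cite{MN95}, the circulations of a plane graph are
the differences of potentials on its faces. So $f$ exists iff the dual
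graph has no negative cycle, where $e$ gives two opposite arcs of
lengths $[e\in D]-[e\in\pi_0]$ and $[e\in\pi_0]$. These lengths are
monotone in $D$. The Bellman--Ford algorithm, with numbers in unary, is
thus a polynomial size monotone circuit for the checker.

So \alldiff on all variables of $G$ has a polynomial size decomposition.
But every edge of $G$ lies in a perfect matching, and $G$ has treewidth
$\sqrt n$. By corollary~\ref{cor:tw} and lemma~\ref{lem:upper},
$\kappa(G)=n^{\Omega(1)}$. Making the variables optional raises the size
to $2^{n^{\Omega(1)}}$.
\end{example}

\section{Conclusions and Future Work}

For \alldiff with optional variables, the level of local consistency
needed on the binary disequalities determines the size of the best CNF
decomposition up to a quasi-polynomial, on every value graph. Large
decompositions are forced by one kind of obstruction, a faithful
subdivision of a hard planar graph of maximum degree three.

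Several questions remain. We have not optimized the exponents, and we do
not know whether the bound $n^{O(\log n)}$ in
corollary~\ref{cor:dichotomy} can be made polynomial.
Example~\ref{ex:perm} shows that a single permutation constraint needs a
different characterization. Lastly, our lower bounds concern unit
propagation. They do not say whether \alldiff has a polynomial size
encoding on which clause learning can refute every Hall violation in
polynomially many steps.

\end{document}
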